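# Completion of Partially Classified Samples under Informative Label Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the probability of a missing label depends on the classifier, a partially classified sample can have smaller first-order risk than a completely classified one, although the ordering may reverse with the loss. We ask when the partially classified sample can replace the complete one for every purpose. A completion rule keeps all features and observed labels and fills each missing label once. We prove that the completed sample can be made indistinguishable, in total variation, from a genuine complete sample of the same size if and only if the efficient information in the missingness pattern dominates the information in the missing labels. Under strict domination the error is exponentially small for bounded features, and smaller than every power of $1/n$ in Gaussian discrimination. Every complete-data classifier, test and confidence set then remains valid without adjustment. For two well-separated Gaussian classes, every known smooth symmetric mechanism that vanishes far from the boundary satisfies the criterion. In a one-dimensional Gaussian model the optimal error is $e^{-\Theta(n)}$, so exact Blackwell dominance fails at every sample size.

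**Index Terms.** Informative label missingness, single imputation, comparison of experiments, decision-target reversal, exact simulation.

## 1. Introduction

A training sample is partially classified if some of its units have no class label. The most convenient treatment would be to fill in the gaps and analyse the result as complete data. This is ordinarily invalid, because the imputed labels share an estimation error that the later analysis ignores. Multiple imputation was developed to account for that error [1].

Informative missingness changes the amount of information available. Ahfock and McLachlan [2] showed that the missingness indicators can contribute more than is lost with the labels, so that partial classification (PC) can have smaller asymptotic error than complete classification (CC). Their information decomposition has since been extended to general and multiclass models [3], [4], and to exponential and Weibull mixtures [5], [6].

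Setoudehtazangi and McLachlan [7] found that this advantage can reverse when only the deployment loss changes. Their comparison is governed by $\operatorname{tr}(H_CD)$, where $H_C\succeq0$ is the curvature of the risk and $D=V_{\rm PC}-V_{\rm CC}$ is a difference of asymptotic covariances. They contrast it with Blackwell's ordering, which covers all decision problems, and they note that their analysis is local, concerns regular estimators, and gives no finite-sample dominance.

We study a requirement stronger than approximate Blackwell dominance: the complete experiment must be reproduced *without changing any feature or observed label*. Let $G$ be the efficient information in the missingness indicators and $L$ the information lost with the labels. We show that

$$
\text{asymptotically exact completion is possible}\iff G\succeq L\iff D\preceq0 .
$$

Under strict domination and bounded features, the error is at most $Ce^{-cn}$. It is then negligible on the $1/n$ scale of excess risk, simultaneously for all losses and all learning algorithms.

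The connection between information matrices and the comparison of experiments [8], [9] is classical for Gaussian experiments [10]. Quantitative results cover additional observations [11], sample amplification [12], reductions between particular families [13], and large-sample dominance for two parameter values [14]. In these problems the randomization may replace the data. Completion has a further difficulty. The missingness pattern is the source of the additional information, but it also determines which labels must be generated. Using it makes the output depend on it, so the construction is circular.

Two observations remove the circularity. First, once a block of units has been completed correctly, its pattern is independent of its completed labels. That pattern can then complete a slightly larger block. Second, a block can be completed with labels proposed in advance. Where a completed label equals its proposal, it remains uncertain whether the label was observed or imputed. This uncertainty carries information, and is conditionally independent of the data that generated the proposals. It allows the chain of blocks to be closed into a cycle.

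Section 2 states the criterion and the error bound. Section 3 constructs the rule, Section 4 treats Gaussian discrimination, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Material.

## 2. Completion and the comparison of experiments

Let $(Y_i,Z_i,M_i)$, $i\le n$, be independent copies of $(Y,Z,M)$. Here $Y$ is the feature vector, $Z\in\{1,\dots,K\}$ is the class, and $M=1$ indicates a missing label. As in [7], suppose that $M\perp Z\mid Y$, with

$$
\Pr(Z=k\mid Y=y)=\tau_k(y;\beta)=\frac{e^{\eta_k(y;\beta)}}{\sum_l e^{\eta_l(y;\beta)}},\qquad
\Pr(M=1\mid Y=y)=q(y;\beta,\xi).
$$

Put $\theta=(\beta,\xi)\in\mathbb R^d$. The parameter $\xi$ may be absent. The law of $Y$ may depend on $\beta$ and on a further unknown parameter $\nu$. The full parameter $\omega=(\theta,\nu)$ ranges over the closure $\Omega$ of a bounded open set, and $\Theta$ is the corresponding range of $\theta$. The PC experiment observes $\{Y,M,(1-M)Z\}$, and the CC experiment observes $(Y,Z)$.

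Let $I_{Z\mid Y}(y)$ be the information about $\beta$ in a label at $y$. Define

$$
L=E\{q(Y)I_{Z\mid Y}(Y)\},\qquad
I^M=E\,\frac{\nabla_\theta q\,\nabla_\theta q^\top}{q(1-q)},\qquad
G=I^M_{\beta\beta}-I^M_{\beta\xi}(I^M_{\xi\xi})^{-1}I^M_{\xi\beta}.
$$

We assume the following.

* **(A1)** The functions $\eta_k(y;\cdot)$ extend holomorphically to a complex neighbourhood of $\Theta$ that does not depend on $y$. There they are bounded by $B(y)\ge1$, where $\sup_\Omega E\,B(Y)^{A+1}<\infty$ and $A=\log_2(2K)$.
* **(A2)** There are measurable sets $\mathcal Y_R$ increasing to the feature space such that, for $y\in\mathcal Y_R$, both $\log q(y;\cdot)$ and $\log\{1-q(y;\cdot)\}$ extend holomorphically to a neighbourhood of $\Theta$. The neighbourhood and a bound on the extensions depend only on $R$.
* **(A3)** The law of $Y$ is continuous in $\omega$ in total variation. Both experiments are differentiable in quadratic mean with continuous information matrices, and $L$ and $I^M_{\xi\xi}$ are nonsingular. No other point of $\Theta$ gives the true $\tau(Y)$ and $q(Y)$ almost surely.

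Condition (A1) holds for linear and quadratic Gaussian discrimination. Condition (A2) holds whenever $q$ is real analytic in $(y,\theta)$ with values in $(0,1)$. This includes logistic functions of the entropy, the log entropy and the squared discriminant.

Write $\bar L$ for $L$ padded with zeros in the $\xi$ coordinates. By Schur complementation, $G\succeq L$ is equivalent to $I^M\succeq\bar L$, and likewise for strict inequalities. The decomposition of [2], [4] gives $V_{\rm PC}^{-1}=V_{\rm CC}^{-1}+G-L$ for $\beta$. Hence $G\succeq L$ is also equivalent to $D\preceq0$.

A *completion rule* is a randomized function of the PC sample, not depending on $\omega$, that returns labels $\widetilde Z_1,\dots,\widetilde Z_n$ with

$$
\widetilde Z_i=Z_i\quad\text{whenever }M_i=0 .
$$

The optimal completion error is

$$
e_n=\inf_{\rm rules}\ \sup_{\omega\in\Omega}\
\operatorname{TV}\Big[\mathcal L_\omega\{(Y_i,\widetilde Z_i)_{i\le n}\},\ \mathcal L_\omega\{(Y_i,Z_i)_{i\le n}\}\Big].
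$$

Allowing arbitrary randomizations instead gives the Le Cam deficiency $\delta_n\le e_n$. Blackwell dominance of PC over CC would imply $\delta_n=0$. Throughout, $c$ and $C$ are positive constants that do not depend on the sample size or on $\omega$.

**Theorem 1.** *Assume (A1)–(A3), and suppose that $G\succ L$ on $\Omega$. For all $n\ge1$ and $t\ge1$,*

$$
e_n\le C\exp(-cn/t^A)+n\sup_{\Omega}\Pr\{B(Y)>t\}, \tag{1}
$$

*where $c$ and $C$ do not depend on $t$. In particular, $e_n\le Ce^{-cn}$ if $B$ is bounded.*

Supplementary Section S1 contains the proof.

For two homoscedastic Gaussian classes in any dimension, taking $t=n^{1/4}$ gives $e_n\le Ce^{-c\sqrt n}$. For any number of Gaussian classes with unrestricted covariances, (1) gives $e_n\le C\exp(-cn^a)$ for some $a>0$. All class probabilities, means and covariances may be unknown.

The information condition is also necessary, and the boundary case can be included.

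**Theorem 2.** *Under (A1)–(A3), the following are equivalent:*

1. *$G\succeq L$ throughout $\Omega$;*
2. *$e_n\to0$;*
3. *$\delta_n\to0$.*

*If they fail, then $\liminf_n\delta_n>0$.*

Supplementary Section S2 contains the proof.

**Remark (Deployment risk).** Let $\widehat\phi$ be the output of any learning algorithm for completely classified data. For a rule with error $e$ and every loss matrix $(C_{ak})$,

$$
\big|E\,R_C(\widehat\phi_{\rm completed})-E\,R_C(\widehat\phi_{\rm CC})\big|
\le\big(\max C_{ak}-\min C_{ak}\big)\,e .
$$

The same completed sample serves all algorithms and losses. Test sizes, powers and coverage probabilities change by at most $e$. Conversely, decision-target reversal forces $D$ to have a positive eigenvalue and therefore excludes completion. So does an ignorable mechanism, for which $G=0$.

The indicators $M_i$ are not part of the completed sample. No rule could, in general, reproduce the more informative experiment $(Y,Z,M)$.

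## 3. Construction of the completion rule

### 3.1 Conversion between disjoint blocks

We need a quantitative form, conditional on covariates, of the principle that a more informative regular sample can simulate a less informative one.

A *source* consists of i.i.d. pairs $(U_i,X_i)$, $i\le m$. The response $X_i$ takes finitely many values with probabilities $p_\theta(x\mid U_i)$ whose logarithms satisfy (A2). A *target* consists of i.i.d. covariates $V_i$, $i\le m'$, independent of the source, together with laws $\pi_\theta(z\mid v)\propto e^{\eta_z(v;\theta)}$ on $K$ points satisfying (A1). Both covariate laws are continuous in $\omega$ in total variation. Let $I_{\rm s}$ and $I_{\rm t}$ be the expected conditional information matrices of the source and target.

The following procedure takes a rough value of $\theta$, called a hint.

**Proposition 3.** *Suppose that $I_{\rm s}\succ\rho I_{\rm t}$ on $\Omega$, where $\rho>0$, and let $m'\le\rho m$. There are a constant $r>0$ and a randomized procedure using the source, the target covariates and a hint, with the following properties.*

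*(a) With hint $\theta$, the conditional law of the output given $(U,V)$ has expected total variation distance at most*

$$
C\exp(-cm/t^A)+m'\sup_\Omega\Pr\{B(V_1)>t\}
$$

*from $\bigotimes_i\pi_\theta(\cdot\mid V_i)$, for every $t\ge1$.*

*(b) Outside an event of probability at most $Ce^{-cm}$, the output is the same for all hints within distance $r$ of $\theta$.*

Supplementary Section S3 contains the proof. By (b), the hint may be estimated from data that also appear in the completed sample.

### 3.2 Closing the cycle

Split the sample into blocks $0,1,\dots,J$. The number $J$ is fixed and every block has size proportional to $n$. Superscripts refer to blocks.

1. Convert the pattern $M^0$ into proposed labels $Z_i^*$ for **all** units of block 1, without looking at $M^1$. Set $\widetilde Z_i=Z_i^*$ where $M_i=1$.
2. In block 1, treat $U_i=(Y_i,Z_i^*,\widetilde Z_i)$ as a covariate and $M_i$ as a response. If $\widetilde Z_i\ne Z_i^*$, then $M_i=0$ and the unit is ignored. Otherwise use the model
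$$
\Pr(M_i=1\mid U_i)=\frac{q(Y_i)}{q(Y_i)+\{1-q(Y_i)\}\tau_{Z_i^*}(Y_i)} . \tag{2}
$$
Convert this source into the missing labels of block 2.
3. For $j=3,\dots,J$, convert $M^{j-1}$ into the missing labels of block $j$.
4. Convert $M^J$ into the missing labels of block 0.

The first two operations may shrink the blocks by a constant factor. The condition $G\succ L$ lets them grow geometrically in the third, until a block is large enough to complete block 0.

The second operation is the essential one. Although $M^1$ is independent of $\widetilde Z^1$ given the features, it is not independent of the pair $(M^0,\widetilde Z^1)$. Using the conditional model (2) makes the later blocks independent of that pair, which is what the fourth operation requires.

## 4. Gaussian discrimination

### 4.1 Existence of a completable regime

Consider two Gaussian classes in $\mathbb R^p$ with a common covariance matrix, Mahalanobis distance $\Delta$ and posterior log-odds $\eta$. The first mechanism of interest is that of [2], [7]:

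$$
q=\operatorname{expit}(\xi_0+\xi_1\eta^2),\qquad \xi_1<0. \tag{3}
$$

The second is an idealization of the agreement-based labelling in the application of [7]. If $k\ge2$ experts vote independently according to the posterior, and the true label is supplied only when they are unanimous, then

$$
q=1-\tau_1^k-\tau_2^k . \tag{4}
$$

**Proposition 4.** *Fix the class probabilities and the dimension.*

*(a) Let $q=q(\eta)\in(0,1)$ be a known, even, continuously differentiable function that tends to zero at infinity, with $q'^2/\{q(1-q)\}$ bounded. Then $G\succ L$ for all sufficiently large $\Delta$.*

*(b) Under (3), let $\xi_1$ be known and $\xi_0$ unknown. For every $\Delta>0$ and every $\xi_0$, we have $G\succ L$ once $-\xi_1$ is sufficiently large.*

Supplementary Section S4 contains the proof.

Part (a) needs no steepness. It covers (4) with as few as two experts, and (3) for every known $\xi$. If both parameters of (3) are unknown, the scale of $\eta$ is confounded with $\xi_1$. Then $G$ is singular and Theorem 2 rules out completion, in agreement with the reversal found in [7].

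### 4.2 The optimal order of the error

Take the two-parameter model of [7], in which

$$
\Pr(Z=1)=\operatorname{expit}(\beta_0),\qquad
Y\mid Z=1\sim N(\beta_1/2,1),\qquad Y\mid Z=2\sim N(-\beta_1/2,1).
$$

**Theorem 5.** *Let the mechanism be (4), or (3) with known $\xi$. Let $\Omega\subset\{\beta_1>0\}$ be a closed disc on which $G\succ L$. Then, for every $n\ge1$,*

$$
e^{-Cn}\le\delta_n\le e_n\le Ce^{-cn}.
$$

Supplementary Section S5 contains the proof.

Such discs exist by Proposition 4. The completion rule is thus optimal up to the constant in the exponent, even among procedures that may alter all the data.

## 5. Discussion

The inequality $G\succeq L$ was introduced as a condition for smaller asymptotic variance. Theorem 2 shows that it is exactly the condition under which a single imputation can be treated as real data. Theorem 1 turns the first-order comparison into a finite-sample one that covers all procedures and all bounded losses.

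The criterion is stronger than favourable first-order classification risk, since an unfavourable direction of $D$ need not be exposed by any classification loss. The results require correct parametric models for the posterior and the mechanism. The constants are not explicit and may be poor, so we make no claim about performance at small sample sizes. We also do not know the optimal order of $e_n$ for multivariate Gaussian features.

# Supplementary Material

Vector norms are maximum norms. The same symbol denotes a function and its holomorphic extension.

## S1. Proof of Theorem 1

It suffices to consider large $n$.

**Compactness.** Every target information matrix is continuous in $\omega$, by (A1) and continuity of the covariate law. A source information matrix is the increasing limit of the continuous matrices obtained by truncating the covariate as in (A2). Apply compactness to $\Omega$ times the unit sphere. It follows that a strict inequality $I_{\rm s}\succ\rho I_{\rm t}$ holds with a uniform gap after a single truncation.

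**The hint.** Let $\widehat\theta$ maximize, over $\Theta$, the conditional likelihood of $\{M_i,(1-M_i)Z_i\}$ given $Y_i$, using only units with $Y_i\in\mathcal Y_R$ and $B(Y_i)\le R$. For large $R$, the corresponding Kullback–Leibler divergence is at least $c\|\theta'-\theta\|^2$, uniformly on $\Omega\times\Theta$. Near the diagonal this follows from $I^M\succ0$. Elsewhere it follows from identifiability, monotonicity in $R$ and compactness.

The log-likelihood terms and their derivatives are bounded. Hoeffding's inequality on a finite net gives

$$
\Pr(\|\widehat\theta-\theta\|>r)\le Ce^{-cn} \tag{5}
$$

for each fixed $r>0$. Taylor expansion also gives $\widehat\theta-\theta=O_P(n^{-1/2})$ uniformly on $\Omega$.

**Block sizes.** The first operation has source information $I^M\succ0$. Proposition 3 therefore applies with some $\rho_1>0$.

To generate only the missing labels of a block, take $V=(Y,M)$. When $M=0$, set the target logits to zero and discard the draw. The target information is then $\bar L$.

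For the source (2), give ignored units an independent fair coin as response. For the other units the log-odds are $\operatorname{logit}q-\log\tau_{Z^*}$, so (A2) holds. If $v$ is in the null space of the source information, then almost surely

$$
v^\top\nabla\operatorname{logit}q(Y)=v^\top\nabla\log\tau_k(Y)\quad\text{for every }k.
$$

Averaging with weights $\tau_k(Y)$ makes the right side zero. Hence $v^\top I^Mv=0$ and $v=0$. Proposition 3 thus applies to the second operation with some $\rho_2>0$.

For the remaining operations choose $\rho>1$ with $I^M\succ\rho\bar L$ on $\Omega$. Taking $\rho_1,\rho_2\le1$, set

$$
w_0=1,\qquad w_1=\rho_1/2,\qquad w_2=\rho_2w_1/2,\qquad w_{j+1}=\sqrt\rho\,w_j\quad(j\ge2).
$$

Let $J\ge3$ be the first index with $w_J\ge1$. Give block $j$ the size $nw_j/\sum_lw_l+O(1)$. All the size conditions of Proposition 3 then hold.

**The ideal run.** Fix $\omega$. For the analysis, run each conversion with hint $\theta$. Then modify its output by a maximal coupling, conditionally on its covariates $(U,V)$, so that it has exactly the target law when the responses follow the stated source model. This modification uses only $\omega$, the covariates, the unmodified output and fresh randomness.

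We claim that this ideal run produces exactly the CC law. Condition on all features. Let $P_j$ be the law of $M^j$ and $Q_j$ the product posterior law of $Z^j$.

The first conversion gives $Z^*\sim Q_1$, and $(M^0,Z^*)$ is independent of $(M^1,Z^1)$. Given $M^1$, the vector $\widetilde Z^1$ takes each coordinate from one of two independent $Q_1$-vectors. Hence $\widetilde Z^1\sim Q_1$. Unconditionally, the triples $U_i=(Y_i,Z_i^*,\widetilde Z_i)$ are i.i.d.

Given $(M^0,Z^*)$, the pairs $(M_i,\widetilde Z_i)$ of block 1 are independent. The pair equals $(1,Z_i^*)$ with probability $q(Y_i)$, and $(0,k)$ with probability $\{1-q(Y_i)\}\tau_k(Y_i)$. Put

$$
\mathcal F_1=\sigma(M^0,Z^*,\widetilde Z^1).
$$

By Bayes' formula, given $\mathcal F_1$ the coordinates of $M^1$ are independent and follow the model of the second operation. In particular, their conditional law depends on $\mathcal F_1$ only through $U$.

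The second conversion therefore has its target law even conditionally on $(\mathcal F_1,M^2,Z^2)$. Given $(\mathcal F_1,M^2)$, the imputed labels of block 2 are independent posterior draws, independent of its observed labels. The observed labels are also independent posterior draws, because $M\perp Z\mid Y$. Thus

$$
(M^j,\widetilde Z^j)\mid\mathcal F_{j-1}\ \sim\ P_j\otimes Q_j \tag{6}
$$

holds for $j=2$.

Define $\mathcal F_j=\mathcal F_{j-1}\vee\sigma(\widetilde Z^j)$. If (6) holds for $j$, then $M^j$ has law $P_j$ given $\mathcal F_j$ and the data of block $j+1$. The preceding argument then gives (6) for $j+1$. Hence (6) holds for $2\le j\le J$.

The pattern $M^J$ is consequently independent of $\mathcal F_J$, and $\mathcal F_J$ contains $M^0$. The labels $Z^0$ have not been used, and are independent of $(\mathcal F_J,M^J)$. The last conversion therefore gives $\widetilde Z^0\mid\mathcal F_J\sim Q_0$. The completed labels have joint law $\bigotimes_jQ_j$, as claimed.

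**The actual run.** Use the hint $\widehat\theta$ and the same auxiliary randomness. By induction over the conversions, the two runs agree unless one of three things happens: $\widehat\theta$ is too far from $\theta$, an exceptional event of Proposition 3(b) occurs in the ideal run, or a coupling modifies an ideal output.

In the ideal run, every conversion has inputs with the law required by Proposition 3. There are $J+1$ conversions, each with a source of size at least $cn$, and each unit is a target once. A union bound with (5) proves (1). ∎

## S2. Proof of Theorem 2

Suppose that $G\succeq L$. Since $L\succ0$, we have $I^M\succ0$, so the estimator of Section S1 is available.

Fix $\epsilon\in(0,1)$ and mark each unit independently with probability $\epsilon$. Draw the marked missing labels from $\tau(Y_i;\widehat\beta)$. By (A1), the divergence of each draw from the true posterior is at most $CB(Y_i)^2\|\widehat\theta-\theta\|^2$. By Pinsker's inequality, replacing these draws by the true labels changes their joint law with the PC data and marks by at most

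$$
E\min\Big\{1,\ C\|\widehat\theta-\theta\|\Big(\sum_{i\ \rm marked}B(Y_i)^2\Big)^{1/2}\Big\}.
$$

The sum has mean at most $C\epsilon n$, and $\sqrt n(\widehat\theta-\theta)$ is uniformly tight. The limit superior of this bound as $n\to\infty$, taken uniformly on $\Omega$, therefore tends to zero with $\epsilon$.

Now suppose the marked labels are true. Run the construction of Section S1, leaving block 1 as before and generating only the unmarked missing labels in the other blocks. The target information becomes $(1-\epsilon)\bar L$, and

$$
I^M-(1-\epsilon)\bar L\succeq\epsilon I^M\succ0 .
$$

The proof applies with the marks included in $V$. Its error tends to zero on taking $t=n^{1/(A+1/2)}$ in (1). Letting $\epsilon\to0$ gives $e_n\to0$, which implies $\delta_n\to0$.

Conversely, suppose that $G\succeq L$ fails. By continuity it fails at an interior point $\omega$. The full PC information minus the full CC information is $I^M-\bar L$, padded with zeros for $\nu$. Some $h$ therefore has $h^\top I_{\rm PC}h<h^\top I_{\rm CC}h$.

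The Hellinger affinities between the $n$-sample laws at $\omega$ and $\omega+h/\sqrt n$ converge to

$$
\exp(-h^\top I_{\rm PC}h/8)>\exp(-h^\top I_{\rm CC}h/8).
$$

Randomization cannot decrease affinity. Changing each of two laws by $\delta$ in total variation changes their affinity by at most $2\sqrt{2\delta}$. Hence $\liminf\delta_n>0$. ∎

## S3. Proof of Proposition 3

We convert groups of fixed size approximately, and then correct the error exactly using a small reserve of source units.

A *sign* is a $\{-1,1\}$-valued random variable. A supply of *$u$-signs* consists of independent signs of $d$ types, with means $u_1,\dots,u_d$. The *cost* of a procedure is the number of inputs it reads. The procedure is *fast* if its cost has a uniform exponential tail, conditionally on the past. By Chernoff's bound, $k$ calls of a fast procedure with conditional mean cost at most $b$ cost more than $2bk$ with probability at most $e^{-ck}$. It follows that compositions of fast procedures are fast.

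We use one result on Bernoulli factories [15], due to Nacu and Peres [16, Theorem 2 and Proposition 21]:

> If $f:I\to(0,1)$ is real analytic on a closed interval $I\subset(0,1)$, an $f(p)$-coin can be generated exactly from independent $p$-coins, for unknown $p\in I$, with a cost whose tail is exponential uniformly on $I$.

In particular, let $F$ be analytic near zero with $F(0)=0$. Signs of small mean $x$ can then be turned into signs of mean $F(x)$ by a fast procedure. We call this *recoding*.

The next lemma collects standard devices: randomized power series [16], Poisson coins with rejection [17], and pairing in the manner of von Neumann [18].

**Lemma S1.** *Fix $s>0$, and let $u\in\mathbb R^d$ be sufficiently small. The functions of $w$ below are holomorphic on $\|w\|<s$ and real for real $w$.*

*(a) If $|f(w)|\le2^{-d}$, a sign of mean $f(u)$ can be generated from $u$-signs by a fast procedure, with constants depending only on $d$ and $s$.*

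*(b) Let $\mu$ be a measure on a finite set, and let $|\ell_w(z)|\le\Lambda(z)$. A draw from the law proportional to $e^{\ell_u}\mu$ can be generated from $u$-signs at mean cost at most*

$$
C\int\Lambda e^{2^d\Lambda}\,d\mu\Big/\int e^{\ell_u}\,d\mu .
$$

*The procedure is fast, with constants depending on $\max\Lambda$.*

*(c) From draws of a law $\pi$ on $K$ points, one can generate a draw from the law proportional to $\pi^{2^k}$. The cost $N$ satisfies $EN\le(2K)^k$, and $\log Ee^{\lambda N}\le2\lambda(2K)^k$ for $0\le\lambda\le c(2K)^{-k}$.*

*(d) If $2^ku$ is sufficiently small, $2^ku$-signs can be generated from $u$-signs at mean cost at most $C4^k$. The procedure is fast for fixed $k$.*

*Proof.* (a) Write $f(w)=\sum_\alpha c_\alpha w^\alpha$. Cauchy's estimate gives $|c_\alpha|\le2^{-d}s^{-|\alpha|}$. Draw $\alpha\in\mathbb N_0^d$ with probability $2^{-d-|\alpha|}$. By recoding, generate $\alpha_j$ signs of mean $2u_j/s$ for each $j$. Multiply all of them by an independent sign of mean $2^ds^{|\alpha|}c_\alpha$. The product has mean $f(u)$.

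(b) Put $\lambda(z)=2^d\Lambda(z)$ and propose $z$ from the law proportional to $e^\lambda\mu$. Generate a Poisson$(2\lambda(z))$ number of signs of mean $\ell_u(z)/\lambda(z)$, and accept if none is negative. The acceptance probability is $e^{\ell_u(z)-\lambda(z)}$. Repeat until acceptance. Wald's identity gives the mean cost.

(c) Draw pairs until the two members agree. The common value has law proportional to $\pi^2$. It is independent of the number of pairs, which is geometric with success probability at least $1/K$. Iterate this operation $k$ times. By induction, cost and value are independent at every level.

Thus $N$ is dominated by generation $k$ of a Galton–Watson process whose offspring number is twice a geometric variable of mean $K$. The offspring cumulant function satisfies $\varphi(\lambda)\le2K\lambda(1+C\lambda)$ for small $\lambda\ge0$. Its $j$th iterate is at most $2(2K)^j\lambda$ for $j\le k$, by induction, because $\prod_{j<k}\{1+2C(2K)^j\lambda\}\le2$ in the stated range.

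(d) Recode to signs with log-odds $u_j$, apply (c) with $K=2$, and recode back. ∎

### Step 1: Localization

By the compactness argument of Section S1, we may make the source responses uninformative outside one truncation set and choose $\rho'>\rho$ and $\kappa>0$ with

$$
I_{\rm s}\succeq\rho'I_{\rm t}+4\kappa I .
$$

The source log-probabilities are now uniformly bounded and holomorphic near $\Theta$. Choose $\zeta>0$ with $(1-2\zeta)\rho'>\rho$. Divide the source into a pilot part, a reserve and a main part, in proportions $\zeta$, $\zeta$ and $1-2\zeta$.

The source divergence from $\theta$ to $\theta'$ is nonnegative. For some $r,c_1>0$, it is at least $c_1\|\theta'-\theta\|^2$ when $\|\theta'-\theta\|\le3r$. Let $r_1<r$ be a tolerance, to be fixed last. Take a sufficiently fine ordered finite net of $\Theta$. Let $\mathcal A$ consist of the net points whose average pilot log-likelihood is within $c_1r_1^2/2$ of its maximum over the net.

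By Hoeffding's inequality, except with probability $Ce^{-cm}$, the set $\mathcal A$ contains a point within $r_1$ of $\theta$ and none at distance between $r_1$ and $3r$. Let $\theta_0$ be its first point within $2r$ of the hint. On this event, $\theta_0$ is the same for all hints within $r$ of $\theta$, and $u=\theta-\theta_0$ satisfies $\|u\|\le r_1$. The hint is not used again, so (b) follows. From now on, condition on a successful pilot.

### Step 2: Local expansion

Consider a group of $g$ source units with fixed covariates. Let $S$ be its score at $\theta_0$ divided by $\sqrt g$. Let $J$ be the covariance of $S$ under $\theta_0$, and let $\widehat J$ be the observed information divided by $g$. Uniformly for complex $\|h\|\le1$, the log-likelihood ratio of $\theta_0+h/\sqrt g$ to $\theta_0$ is

$$
h^\top S-\tfrac12h^\top\widehat Jh+O(g^{-1/2}). \tag{7}
$$

Under $\theta_0$, the matrix $\widehat J$ is bounded, with mean $J$ and variance $O(1/g)$. Each exponential moment of $S$ is bounded uniformly in $g$. By Lindeberg's theorem, $S\Rightarrow N(0,J_\infty)$ along any sequence with $g\to\infty$ and $J\to J_\infty$.

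The uniform limits asserted below follow by applying these facts along convergent subsequences. The same facts hold for target units with $B(V)$ below a fixed bound.

### Step 3: An exact supply of signs

Divide the reserve into groups of size $g$, and call a group usable if $J\succeq\kappa I$. For large $g$ and small $r_1$, this has probability at least $1/2$. Put $h=\sqrt g\,u$.

From a usable group, form the sign of $(J^{-1}S)_j$ plus independent centred normal noise of variance $\kappa^{-1}-(J^{-1})_{jj}$. Its mean $\Psi_g(h)$ is a known holomorphic function that depends on $j$ and the covariates. By (7), as $g\to\infty$,

$$
\Psi_g(h)\to\Psi(h_j):=2\Phi(\sqrt\kappa\,h_j)-1,
$$

uniformly over usable groups, $\theta_0$ and complex $\|h\|\le1$.

Call a sign of mean $\Psi(h_j)/2$ *standard*. To generate one, take the next usable group and proceed as follows.

* With probability $1/2$, return the group's sign.
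* With probability $\epsilon_0$, return a sign of mean $\{\Psi(h_j)-\Psi_g(h)\}/(2\epsilon_0)$. Use Lemma S1(a), recoding the required $h$-signs from recursively generated standard signs.
* Otherwise, return a fair sign.

Rare recursion of this kind is familiar from perfect simulation [19]. We check that it terminates and is exact.

Let $N'$ be the number of standard signs requested in the second branch when its inputs are exact. Its exponential tail bound depends only on $d$ and $\kappa$. Choose $\gamma\in(0,1)$ with $E(1+4\gamma)^{N'}\le2$ uniformly. Set $\epsilon_0=\gamma/3$, and choose $\lambda>0$ with $e^\lambda(1+\epsilon_0)\le1+\gamma$. Then fix $g$ so large that $|\Psi-\Psi_g|\le2^{1-d}\epsilon_0$, as Lemma S1(a) requires.

Truncate the recursion at depth $k$ by supplying exact standard signs there at no cost. By induction, every call has the standard law conditionally on the past. Each value therefore has probability at least $1/4$.

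Let $N_k$ be the number of groups used, and suppose that $Ee^{\lambda N_k}\le1+\gamma$ conditionally on the past. This holds for $k=0$. For each value $x$,

$$
E\big(e^{\lambda N_k};\ \text{output}=x\big)\le\Pr(x)+\gamma\le(1+4\gamma)\Pr(x).
$$

Summing over the possible sequences of returned values gives

$$
Ee^{\lambda N_{k+1}}\le e^\lambda\big\{1-\epsilon_0+\epsilon_0E(1+4\gamma)^{N'}\big\}\le1+\gamma .
$$

A run that uses fewer than $k$ groups is unaffected by the truncation. Letting $k\to\infty$ shows that the untruncated procedure is fast and exact.

After recoding, the reserve supplies $c_0m$ exact $u$-signs, except with probability $Ce^{-cm}$. Here $c_0>0$ does not depend on $r_1$. For the analysis, extend the reserve by fictitious usable groups, so that the supply is unlimited and exact given all covariates. It remains to generate the exact target law using at most $c_0m$ signs, with the probability stated in (a).

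### Step 4: Targets with $B(V)>R$

For such a unit put $k=\lceil\log_2B(V)\rceil$. Lemma S1(b), with $\Lambda=1$, gives fast draws from the law proportional to $\exp(2^{-k}\eta_z)$. Lemma S1(c) turns $N$ of these draws into an exact target draw.

Since $(2K)^k\le(2B)^A$, taking $\lambda=ct^{-A}$ gives

$$
E\exp\big(\lambda N1_{\{R<B\le t\}}\big)\le1+C\lambda E(B^A;B>R).
$$

By (A1), the last expectation tends to zero uniformly as $R\to\infty$. Fix $R$ sufficiently large. By Chernoff's bound, these units use at most $c_0m/2$ signs, except with probability

$$
C\exp(-cm/t^A)+m'\Pr(B>t).
$$

In the next step, treat these units as having a parameter-free law and discard their draws. This can only decrease $I_{\rm t}$.

### Step 5: The remaining targets

Let $b$ be a large power of four, and now put $h=\sqrt b\,u$. Pair groups of $b$ units from the main part with groups of $\lceil\rho'b\rceil$ target units. There are enough source groups for large $m$.

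Let $S$ and $T$ be the source and target scores at $\theta_0$, both divided by $\sqrt b$. Write $J_S$ and $J_T$ for their covariances, and $\widehat J_T$ for the target observed information divided by $b$. Call a pair *good* if

$$
\Gamma=J_S-J_T\succeq\kappa I .
$$

For small $r_1$, Chebyshev's inequality shows that a pair fails to be good with probability $O(1/b)$. In that case, and for a final incomplete group, generate each target separately by Lemma S1(b). Pairs that are not good thus contribute mean cost $O(1)$ per pair.

Consider a good pair. Let $Q_h$ be its target law and $l_h=dQ_h/dQ_0$, and let $L_h$ be the source likelihood ratio. Write $\phi_\Gamma$ for the $N(0,\Gamma)$ density. For constants $a$ and $a'$, define

$$
\mathcal T=\{z:\ \|T(z)\|\le a,\ \|\widehat J_T(z)-J_T\|\le b^{-1/4}\},\qquad
H(s)=E_0\,\phi_\Gamma(s-T).
$$

If $\|S\|\le a'$, propose $z$ with probability $Q_0(z)\phi_\Gamma\{S-T(z)\}/H(S)$. Otherwise make no proposal. Conditioning on a perturbed score in this way is related to [20]. The probability of proposing $z$ is $Q_0(z)k_h(z)$, where

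$$
k_h(z)=E_0\left[1_{\{\|S\|\le a'\}}L_h\,\frac{\phi_\Gamma\{S-T(z)\}}{H(S)}\right].
$$

This is holomorphic in $h$.

Take a sequence with $b\to\infty$ and $z\in\mathcal T$ along which $J_S$, $J_T$ and $h$ converge and $T(z)\to x$. By Step 2 and equicontinuity, $H\to\phi_{J_S}$ uniformly on compact sets. Consequently,

$$
k_h(z)\to e^{-h^\top J_Sh/2}\int_{\|s\|\le a'}e^{h^\top s}\phi_\Gamma(s-x)\,ds .
$$

For $a'=\infty$, the right side equals $\exp(h^\top x-h^\top J_Th/2)$. This is the limit of $l_h(z)$, and its modulus is bounded away from zero. Given $\epsilon\in(0,1/2)$ and $a$, we can therefore choose $a'$, and then $b$, so that

$$
|l_h(z)/k_h(z)-1|\le2^{-d}\epsilon \tag{8}
$$

for all good pairs, all $z\in\mathcal T$ and all complex $\|h\|\le1$.

Reject any proposal outside $\mathcal T$. For a proposal in $\mathcal T$, with probability $2\epsilon$ generate a sign of mean

$$
(1-\epsilon)\{1-l_h(z)/k_h(z)\}/\epsilon,
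$$

and reject if it is positive. This is possible by (8) and Lemma S1(a). The acceptance probability is $(1-\epsilon)l_h(z)/k_h(z)$. Hence the accepted output has subprobability law exactly $(1-\epsilon)1_{\mathcal T}Q_h$.

If nothing is accepted, use Lemma S1(b) to draw from the law proportional to $l_h\mu$, where

$$
\mu=(\epsilon1_{\mathcal T}+1_{\mathcal T^c})Q_0 .
$$

This branch has probability $\int l_h\,d\mu$, so the overall output law is exactly $Q_h$.

By (7), we may take $\Lambda=C(1+\|T\|)$, whose exponential moments under $Q_0$ are bounded uniformly in $b$. The probability of the last branch cancels the denominator in Lemma S1(b). The mean number of $h$-signs used is therefore at most

$$
C\epsilon+C\int\Lambda e^{2^d\Lambda}\,d\mu
\le C\{\epsilon+Q_0(\mathcal T^c)^{1/2}\}
\le C(\epsilon+a^{-1}+b^{-1/4}),
$$

by the Cauchy–Schwarz and Chebyshev inequalities. Here $C$ does not depend on $\epsilon$, $a$, $a'$ or $b$.

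By Lemma S1(d), each $h$-sign costs at most $Cb$ of the $u$-signs on average. There are at most $m/b$ pairs. Choose $\epsilon$, $a$, $a'$ and $b$, in that order, so that the total mean cost is at most $c_0m/4$ for large $m$. Finally choose $r_1$ small enough for all the recodings and applications of Lemma S1.

With these constants fixed, the procedure for one pair is fast. The total cost exceeds $c_0m/2$ with probability at most $Ce^{-cm}$.

Different draws use disjoint source groups and fresh signs. With an unlimited supply, the output therefore has exactly the product target law given the covariates. The actual procedure returns arbitrary values if the reserve runs out. It agrees with the unlimited procedure outside the exceptional events of Steps 1, 3, 4 and 5. This proves (a). ∎

## S4. Proof of Proposition 4

In canonical coordinates, $\eta=\lambda+\Delta Y_1$, where $\lambda$ is the prior log-odds. The remaining coordinates are standard normal and independent of $Y_1$. Their cross terms vanish, and their diagonal terms equal that of the intercept. It suffices to consider perturbations of $\eta$ of the form $v_0+v_1\eta$.

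(a) Put $\chi(x)=\cosh(x/2)$. The density of $\eta$ is proportional to

$$
\chi(x)\exp\{-(x-\lambda)^2/(2\Delta^2)\},
$$

and $\tau_1\tau_2=1/(4\chi^2)$. We first show that, for $k=0$ and $k=2$,

$$
\int_0^\infty\frac{q'^2}{q(1-q)}\,x^k\chi\,dx>\int_0^\infty\frac{q\,x^k}{4\chi}\,dx . \tag{9}
$$

Let $f=\sqrt q$ and $E_k=\int_0^\infty f'^2x^k\chi\,dx>0$. The left side of (9) is at least $4E_k$ and the right side is finite, so we may assume that $E_k<\infty$. Since $f$ vanishes at infinity, the Cauchy–Schwarz inequality gives

$$
f(x)^2\le E_k\int_x^\infty\frac{ds}{s^k\chi(s)} .
$$

For $k=0$, use $\int_0^\infty\chi^{-1}=\pi$ to bound the right side of (9) by $\pi^2E_0/8$. For $k=2$, the last integral is at most $1/\{x\chi(x)\}$, which gives the bound

$$
E_2\int_0^\infty\frac{x}{4\chi^2}\,dx=E_2\log2 .
$$

Both constants are less than four, so (9) holds.

The inequalities remain strict when their left sides are truncated to a sufficiently long interval. Truncate $G$ to the corresponding symmetric interval, which can only decrease it, and omit the normalizing constant of the density. As $\Delta\to\infty$, dominated convergence shows that the resulting lower bound for $G-L$ converges to a matrix that is diagonal by symmetry and positive definite by (9).

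(b) Write $\xi_1=-a$ and $x=\sqrt a\,\eta$. Perturb $\eta$ by $(v_0+v_1x)/\sqrt a$ and $\xi_0$ by $v_2$. The quadratic form of $I^M-\bar L$ is

$$
E\big[q(1-q)(v_2-2v_0x-2v_1x^2)^2-a^{-1}q\,\tau_1\tau_2(v_0+v_1x)^2\big],
$$

where $q=\operatorname{expit}(\xi_0-x^2)$. After multiplication by $\sqrt a$, it converges as $a\to\infty$ to

$$
f_\eta(0)\int q(1-q)(v_2-2v_0x-2v_1x^2)^2\,dx ,
$$

where $f_\eta$ is the density of $\eta$. This form is positive definite. ∎

## S5. Proof of Theorem 5

**Upper bound.** Only Step 4 of Section S3 needs to change. Let $\eta_0(y)$ be the log-odds at $\theta_0$. For large $y$, we have $\eta_0(y)\ge cy$. Large negative $y$ is treated by exchanging the classes.

Apply Lemma S1(b) with

$$
\mu=(1,e^{-\eta_0}),\qquad \ell_w=(0,-w_1-w_2y),\qquad \Lambda=\big(0,s(1+y)\big),
$$

where $s$ is a constant so small that $2^ds(1+y)\le\eta_0/2$. Class 1 is accepted at no cost whenever it is proposed. Class 2 is proposed with probability at most $e^{-c'y}$, and then requires a Poisson number of calls of Lemma S1(a), with mean at most $Cy$.

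For a small fixed $\lambda>0$, the total number $N$ of calls therefore satisfies

$$
Ee^{\lambda N}\le\sum_{j\ge0}\exp\big[j\{-c'y+Cy(e^\lambda-1)\}\big]\le1+Ce^{-c'y/2}.
$$

For large $R$, these units use at most $c_0m/2$ signs, except with probability $Ce^{-cm}$. Section S1 now gives $e_n\le Ce^{-cn}$.

**Lower bound.** At $\beta_0=0$, as $\beta_1\downarrow0$, the intercept entry of $G$ tends to zero because $q'(0)=0$. The corresponding entry of $L$ tends to $q(0)/4>0$. Choose a compact rectangle $\Omega'\subset\{\beta_1>0\}$ containing $\Omega$ and a point where $G\succeq L$ fails. By Theorem 2, $\liminf\delta_n(\Omega')>0$.

For small $s$, both mechanisms are bounded and holomorphic on

$$
\{\eta:\ |\operatorname{Im}\eta|<s(1+|\operatorname{Re}\eta|)\}.
$$

This region contains $\beta_0+\beta_1y$ for every real $y$ and every $\beta$ in a small complex neighbourhood of $\Omega'$. The PC and CC densities thus extend holomorphically to that neighbourhood, with an integrable envelope.

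Take any randomization with error at most $\delta>0$ on $\Omega$, and any event in the CC sample space. Let $F(\beta)$ be the difference between the simulated and true probabilities of the event. Then $F$ is holomorphic near $\Omega'$, is bounded there by $C^n$, and satisfies $|F|\le\delta$ on $\Omega$.

Restrict $F$ to the complex line through the centre of $\Omega$ and a point of $\Omega'$, parametrized so that these points correspond to $0$ and $1$. It is holomorphic on a fixed neighbourhood of $[0,1]$ and bounded by $\delta$ on a fixed initial segment. The two-constants theorem, that is, the maximum principle for $\log|F|$ on the neighbourhood slit along this segment, gives $|F|\le C^n\delta^\sigma$ at the point $1$. The exponent $\sigma\in(0,1]$ depends only on the domains.

Taking the supremum over events and points yields

$$
\delta_n(\Omega')\le C^n\delta_n(\Omega)^\sigma .
$$

Hence $\delta_n(\Omega)\ge e^{-Cn}$ for large $n$. If $\delta_n(\Omega)$ vanished for some $n$, blockwise randomization would make it vanish for all multiples of $n$, a contradiction. Enlarging $C$ therefore gives the bound for every $n$. ∎
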